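# Identifiability and Distributed Filtering for Stable Systems with Gaussian Noise, Saturating Uncertain Dynamics and Sensor Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the observations of a stochastic system reveal when its dynamics and all of its sensors carry unknown nonlinear errors. The system is time-invariant, with a stable, stochastically minimal linear part and nondegenerate Gaussian noises. The errors are arbitrary bounded measurable functions of finitely many saturated linear features, plus a remainder with Gaussian decay. Under a generic non-resonance condition on the features, which cannot be omitted, we find all models of this class that share a stationary output law. In state dimension at most $n$, the law of $6n+1$ consecutive outputs, even scalar ones, determines the whole model up to affine coordinates and an explicit family of process noise covariances. Any nonzero nonlinearity with Gaussian decay reduces this family to one point.

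As an application, a distributed filter is given for switching networks with quantized links. For Lipschitz errors, known system and observation matrices and a stationary start, it converges to the minimum mean square error filter up to a constant offset. A rank condition on sensors with zero-mean biases removes the offset.

## 1 Introduction

Distributed filters allow each node of a sensor network to estimate a state that it cannot observe alone. Much of their theory starts from an exact linear model [2]. In practice the plant contains unmodeled terms such as friction or saturation, and the sensors have calibration errors that depend on the state. Often the only data for correcting either error come from those same sensors.

He, Xue, Zhang and Fang [1] treated both errors over switching networks with quantized links. They appended the uncertain dynamics to the state and absorbed the biases into covariance bounds. They proved mean square boundedness, and also asymptotic unbiasedness under decay conditions on certain means. Their filters tolerate the two errors without learning how they depend on the state. This leaves a more basic question: do the observations determine the uncertain dynamics and the biases, so that the network can do as well as if it knew them?

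For linear Gaussian systems, the corresponding question is settled by stochastic realization theory [3,4]. The output law determines a minimal system up to coordinates and a family of noise covariances. The Kalman gain can be recovered even when the covariances cannot [5].

For nonlinear systems with a continuous hidden state, much less is known. Gassiat, Le Corff and Lehéricy [6] treat observations equal to the state plus noise. The results of [7–9] require an injective observation map, and Hu and Shum [10] assume that certain conditional operators are injective. An et al. [11] allow a non-invertible observation function, but take the state process as known. These results do not settle the case of unknown dynamics seen through unknown sensors with fewer outputs than states.

The paper makes three contributions. They concern time-invariant models with a stable, stochastically minimal linear part, nondegenerate Gaussian noises and saturating uncertainties (Assumptions 2.2 and 2.3).

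1. We classify the models that have the same stationary output law as a non-resonant one (Theorem 3.1). The dimension, the matrices, the covariances and both nonlinear errors are unknown. Every state equation and every sensor may be perturbed. No smallness, continuity or injectivity is needed.
2. We show that a nonzero nonlinearity with Gaussian decay, however small, makes the model unique up to affine coordinates (Corollary 3.1). The non-uniqueness of the linear theory thus disappears.
3. For non-resonant Lipschitz uncertainties, known system and observation matrices and a stationary start, we construct a distributed filter that converges to the optimal one up to a constant offset (Theorem 4.1). The offset is removed when sensors with zero-mean biases satisfy the rank condition of [1].

The proof examines observation records for which the state is far from the origin at all instants but one. The nonlinearity is then saturated everywhere except at that instant, where an exact transform of it can be read off. This resembles the high-energy method of inverse scattering [12]. The use of entire functions after cancelling an unknown factor has a precedent in [6], and it is classical that non-Gaussianity can remove ambiguities of linear models [13].

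Our setting does not contain that of [1], which allows unstable and time-varying systems and gives an inexpensive recursion. The filter below shows what is attainable. We claim neither a convergence rate nor an efficient implementation.

Section 2 describes the model. Section 3 proves the identifiability theorem, and Section 4 applies it to distributed filtering. Section 5 gives examples and Section 6 concludes. Supporting results are proved in the appendices.

**Notations.** The transpose is $\top$ and the Euclidean norm is $|\cdot|$. The map $\mathrm{sat}$ clips each entry of a vector to $[-1,1]$. The density of $N(0,S)$ is $\phi_S$, and "a.e." refers to Lebesgue measure. Primes mark the quantities of a second model. The symbol $\varepsilon$ denotes a positive constant that may decrease from line to line.

## 2 Model Description and Preliminaries

### 2.1 Network topology

The sensors form the set $\mathcal V=\{1,\dots,N\}$. At time $k$ they exchange one round of messages along the edges of a deterministic digraph $\mathcal G_k$.

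**Assumption 2.1.** There is an integer $k^0$ such that the union of any $k^0$ consecutive digraphs is strongly connected.

A datum that is forwarded at every step therefore reaches all sensors within $\tau=Nk^0$ steps.

### 2.2 Model description and assumptions

Stack the observations of all sensors in $y_k=(y_{k,1},\dots,y_{k,N})\in\mathbb R^m$. The model is

$$
x_{k+1}=Ax_k+f(x_k)+w_k,\qquad y_k=Hx_k+b(x_k)+v_k. \tag{1}
$$

Here $x_k\in\mathbb R^n$ is the state, $f$ is the uncertain dynamics and $b$ collects the biases. The noises $w_k\sim N(0,Q)$ and $v_k\sim N(0,R)$ are white, mutually independent and independent of the initial state. We write $g=(f,b)$ and $\mathcal M=(A,H,Q,R,g)$, and call $(A,H,Q,R)$ the linear part.

**Assumption 2.2.** The matrix $A$ is Schur stable and $Q,R>0$. With $P=APA^\top+Q$, the pair $(A,H)$ is observable and the pair $(A,APH^\top)$ is controllable.

This is the usual minimality condition for a stochastic realization [4]. It holds generically for stable $A$, also when $m=1$. It implies that $A$ is invertible.

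**Assumption 2.3.** The uncertainty is *saturating*, that is,

$$
g(x)=\varphi(\mathrm{sat}(Cx))+g_0(x), \tag{2}
$$

where $C$ is a matrix, $\varphi$ and $g_0$ are bounded Borel functions, and $|g_0(x)|=O(e^{-\varepsilon|x|^2})$.

The nonzero rows $c^\top$ of $C$ are the *features*. The class contains relays, saturations, Gaussian radial basis networks and all bounded Borel functions of compact support. In particular, it places no restriction beyond boundedness and measurability on the model inside a bounded operating region. We call the model *localized* if $\varphi$ can be taken constant, so that no feature is needed.

**Definition 2.1.** A vector $c$ is *resonant* if

$$
HA^{-k}Pc=HP(A^\top)^kc\quad\text{for some integer }k\text{ with }0<|k|<2n. \tag{3}
$$

A model is *non-resonant* if it has a representation (2) with no resonant feature.

The matrix $P-A^kP(A^\top)^k$ is positive definite for $k>0$ and negative definite for $k<0$. Hence the resonant vectors form a finite union of proper subspaces. Almost every $C$ gives a non-resonant model, and every localized model is non-resonant.

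Appendix A establishes the following properties of the state process.

**Lemma 2.1.** Under Assumptions 2.2 and 2.3, the state has a unique invariant law $\pi$. It converges to $\pi$ geometrically in the total variation norm weighted by $1+|x|^2$, and the stationary process is geometrically $\beta$-mixing. Moreover, $\pi$ has density $\rho\,\phi_P$ with $|\log\rho(x)|=O(1+|x|)$.

The mean of $\pi$ is denoted by $x^\circ$. By the output law we always mean the stationary one.

### 2.3 Quantized communications

Sensor $i$ adds independent uniform dither to each entry of $y_{k,i}$ and rounds to a multiple of $\Delta_i$. The receivers know the dither and subtract it. The result is $z_{k,i}=y_{k,i}+\upsilon_{k,i}$. The entries of $\upsilon_{k,i}$ are uniform on $[-\Delta_i/2,\Delta_i/2]$, independent of each other, over time and of the system [14]. The value $\Delta_i=0$ stands for exact transmission.

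Let $\mathcal Y_{k,i}$ be generated by all $z_{j,l}$ that can reach sensor $i$ by time $k$. The benchmark is

$$
x^*_{k,i}=E\{x_k\mid\mathcal Y_{k,i}\}.
$$

No filter based on these data has a smaller mean square error, even if it knows the model.

## 3 System Reconstruction from the Output Law

All models in this section satisfy Assumptions 2.2 and 2.3.

### 3.1 Equivalent models

An affine change of coordinates $\tilde x=Sx+s$ replaces $(A,H,Q)$ by $(\tilde A,\tilde H,\tilde Q)=(SAS^{-1},HS^{-1},SQS^\top)$, and gives

$$
\tilde f(Sx+s)=Sf(x)+(I-\tilde A)s,\qquad \tilde b(Sx+s)=b(x)-\tilde Hs. \tag{4}
$$

It preserves the output law, both assumptions and non-resonance.

A second equivalence comes from the directions that neither the sensors nor the uncertainty see. These form the subspace

$$
\mathcal N=\{u\in\ker H:\ g(\cdot+tu)=g\text{ a.e. for every }t\in\mathbb R\}.
$$

Its effect is described next and proved in Appendix B.

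**Proposition 3.1.** Let two models share $A,H,R$, and let $g=g'$ a.e. Suppose that $Q'=Q+D-ADA^\top$, where $D$ is symmetric and $\operatorname{im}D\subset\mathcal N$. Then their output laws coincide. For every $L$, the conditional mean of $x_0$ given $y_{-L},\dots,y_0$ is the same in both models, and the conditional covariances differ by $D$.

The rest of the section shows that, under non-resonance, there is no other equivalence.

### 3.2 Reconstruction of the linear part

Consider two models of dimensions $n,n'\le\bar n$. Put $T=3\bar n$ and

$$
Y=(y_{-T},\dots,y_T),\qquad \omega=(x_{-T},\dots,x_{T+1},Y).
$$

Let $W=\operatorname{blockdiag}(Q^{-1},R^{-1})$. We regard $x_k$ and

$$
\theta_k=\big(Q^{-1}(x_{k+1}-Ax_k),\ R^{-1}(y_k-Hx_k)\big)
$$

as linear functions of $\omega$.

The *nominal law* is the stationary law with $g=0$. Under it, $Y\sim N(0,\Sigma)$ and $\omega=KY+e$, where $e$ is a centered Gaussian vector independent of $Y$. The density of the true law of $\omega$ relative to the nominal law is

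$$
\Lambda(\omega)=\rho(x_{-T})\prod_{k=-T}^{T}\exp\Big\{\theta_k^\top g(x_k)-\tfrac12g(x_k)^\top Wg(x_k)\Big\}.
$$

Integrating out the states shows that the continuous density $p$ of $Y$ satisfies, at every point,

$$
p(Y)=\phi_\Sigma(Y)\,E\Lambda(KY+e),\qquad |\log\Lambda(\omega)|=O(1+|\omega|). \tag{5}
$$

The next three lemmas are proved in Appendix C.

**Lemma 3.1.** If $p=p'$, then $\Sigma=\Sigma'$ and $n=n'$. After a linear change of coordinates in $\mathcal M'$,

$$
A'=A,\quad H'=H,\quad R'=R,\quad HD=0,\qquad\text{where }D=P'-P. \tag{6}
$$

For a linear function $u$ of $\omega$, write $\bar u(Y)=u(KY)$. This is its nominal smoothed estimate. Let $\xi=\Sigma^{-1}Y$, with blocks $\xi_j$, and set

$$
\mu_k=\sum_{j=k}^{T}(A^\top)^{j-k}H^\top\xi_j,\qquad \mathcal S=\{Y:\bar x_0(Y)=0\}.
$$

**Lemma 3.2.** Under (6), the following hold.

1) For $|k|\le T$,

$$
\bar\theta'_k=\bar\theta_k=(\mu_{k+1},\xi_k),\qquad \bar x_k=P\mu_k+\sum_{j=-T}^{k-1}A^{k-j}PH^\top\xi_j,\qquad \bar x'_k=\bar x_k+D\mu_k.
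$$

2) The map $Y\mapsto(\mu_{-T},\bar x_0,\bar\theta_0)$ is onto.

3) Let $c\ne0$ and $0<|k|\le T$. Then $c^\top\bar x_k$ does not vanish identically on $\mathcal S$. Neither does $c^\top\bar x'_k$, provided that $D=0$ or that $c$ is not resonant for $\mathcal M'$.

4) If $Dc\neq0$, then $c^\top\bar x'_0$ does not vanish identically on $\mathcal S$.

**Lemma 3.3.** Let $F(\lambda)=\int e^{\lambda t}\nu(dt)$, where $\nu$ is a finite signed measure of compact support on $\mathbb R$. If $F(\lambda)=O(e^{-\varepsilon\lambda^2})$ as $\lambda\to+\infty$, then $F\equiv0$.

### 3.3 Reconstruction of the uncertainty

Let $\Pi$ be the orthogonal projection onto $\ker D$. The following proposition is the central step.

**Proposition 3.2.** Assume $p=p'$ and (6). Assume also that $D=0$ or that $\mathcal M'$ is non-resonant.

1) There are vectors $s,d$ and a function $g^*=g^*\circ\Pi$ such that $g(x+s)=g^*(x)+d$ a.e. If $D=0$, one may take $g^*=g'$.

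2) If $D=0$ and $g(x+s)=g'(x)+(0,\beta)$ a.e. for some $s\in\mathbb R^n$ and $\beta\in\mathbb R^m$, then $g=g'$ a.e.

**Proof.** *Step 1: choice of a ray.* By appending unused non-resonant features, we may assume that the features of each model span $\mathbb R^n$. A real vector space is not a finite union of proper subspaces. Hence Lemma 3.2 gives $Y^0\in\mathcal S$ at which all of the following are nonzero:

- $c^\top\bar x_k$, for each feature $c$ of $\mathcal M$ and each $0<|k|\le T$;
- $c^\top\bar x'_k$, for each feature $c$ of $\mathcal M'$ and each $0<|k|\le T$;
- $c^\top\bar x'_0$, for each feature $c$ of $\mathcal M'$ with $Dc\ne0$.

For $k\ne0$ define the saturated values

$$
\gamma_k=\lim_{\lambda\to+\infty}g(\lambda\bar x_k(Y^0)),\qquad \gamma'_k=\lim_{\lambda\to+\infty}g'(\lambda\bar x'_k(Y^0)).
$$

Put $\ell=\sum_{k\ne0}\gamma_k^\top\theta_k$ and $\ell'=\sum_{k\ne0}\gamma_k'^\top\theta'_k$. Finally, let

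$$
g^*(x)=\lim_{\lambda\to+\infty}g'(x+\lambda\bar x'_0(Y^0)).
$$

Note that $\bar x'_0(Y^0)=D\mu_0(Y^0)$. If $D=0$, then $g^*=g'$. If $D\ne0$, this vector is nonzero, so $g'_0$ disappears in the limit and every feature with $Dc\ne0$ saturates. Only the features in $\ker D$ remain. In both cases $g^*=g^*\circ\Pi$.

*Step 2: decoupling the initial state.* The factors $\rho$ and $\rho'$ are unknown and must be separated from time $0$. Set

$$
\zeta=(P^{-1}x_{-T},\,x_0,\,\theta_0),\qquad \zeta'=(P'^{-1}x_{-T},\,\Pi x_0,\,\theta'_0).
$$

By Lemma 3.2, $\bar\zeta=(\mu_{-T},\bar x_0,\bar\theta_0)$ has a linear right inverse $J$. Also $\bar\zeta'=\hat\Pi\bar\zeta$, where $\hat\Pi=\operatorname{blockdiag}(I,\Pi,I)$.

Choose $\sigma>0$ with $\sigma^2I\ge\operatorname{Cov}\zeta(e)$. Independently of $e$ and $e'$, take

$$
\eta\sim N\big(0,\ J(\sigma^2I-\operatorname{Cov}\zeta(e))J^\top\big).
$$

Put $\tilde e=e+K\eta$ and $\tilde e'=e'+K'\eta$. Averaging $p/\phi_\Sigma$ over $Y+\eta$ and using (5) gives

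$$
U(Y):=E\Lambda(KY+\tilde e)=E\Lambda'(K'Y+\tilde e'). \tag{7}
$$

By construction, $\operatorname{Cov}\zeta(\tilde e)=\sigma^2I$.

The same $\eta$ also decouples the second model. With $\operatorname{Cov}_0$ denoting nominal covariance,

$$
\operatorname{Cov}\zeta(\tilde e)=\operatorname{Cov}_0\zeta-\operatorname{Cov}_0\bar\zeta(Y)+\operatorname{Cov}\bar\zeta(\eta),
$$

and likewise for $\zeta'$. The last two terms for $\zeta'$ are those for $\zeta$ multiplied by $\hat\Pi$ on both sides.

For the first term, $\theta_0$ is nominally independent of $(x_{-T},x_0)$ and has covariance $W$. The nominal covariance of $x_0$ with $P^{-1}x_{-T}$ is the $T$th power of $A$, and the same holds in the second model. Moreover $\Pi P'\Pi=\Pi P\Pi$. Therefore

$$
\operatorname{Cov}\zeta'(\tilde e')=\operatorname{blockdiag}\big(\sigma^2I+P'^{-1}-P^{-1},\ \ \sigma^2\Pi,\ \ \sigma^2I+W'-W\big). \tag{8}
$$

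In each model the three Gaussian blocks are thus independent.

*Step 3: asymptotics along the ray.* Fix $Y$ with $\mu_{-T}(Y)=0$, and let $\omega=K(\lambda Y^0+Y)+\tilde e$. Let $\Lambda_*$ be $\Lambda$ with $g(x_k)$ replaced by $\gamma_k$ for all $k\ne0$.

Choose $\delta>0$ small. For large $\lambda$, on the event $|\tilde e|\le\delta\lambda$, every feature at every time $k\neq0$ is saturated with the sign it has on the ray, and $|x_k|\ge\varepsilon\lambda$. Hence $g(x_k)=\gamma_k+O(e^{-\varepsilon\lambda^2})$, and so $\Lambda-\Lambda_*=O(e^{-\varepsilon\lambda^2})$ on this event. Off the event, both functions are at most $e^{O(\lambda+|\tilde e|)}$. The Gaussian tail of $\tilde e$ then gives

$$
U(\lambda Y^0+Y)=E\Lambda_*(\omega)+O(e^{-\varepsilon\lambda^2}).
$$

Up to a positive constant,

$$
\Lambda_*(\omega)=e^{\ell(\omega)}\rho(x_{-T})\exp\{\theta_0^\top g(x_0)-\tfrac12g(x_0)^\top Wg(x_0)\}.
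$$

Weighting the law of $\tilde e$ by $e^{\ell(\tilde e)}$ multiplies it by a constant and shifts it by $h=E\{\tilde e\,\ell(\tilde e)\}$. Its covariance is unchanged. Write $a_0=x_0(h)$ and $\vartheta_0=\theta_0(h)$, which depend on neither $\lambda$ nor $Y$. Define

$$
B_g(a,\vartheta)=\int\phi_{\sigma^2I}(x-a)\exp\Big\{\vartheta^\top g(x)+\tfrac12g(x)^\top(\sigma^2I-W)g(x)\Big\}dx.
$$

Using the independence from Step 2 and integrating over $\theta_0(\tilde e)$, we obtain

$$
U(\lambda Y^0+Y)=r(\lambda)F_Y(\lambda)+O(e^{-\varepsilon\lambda^2}), \tag{9}
$$

$$
F_Y(\lambda)=e^{\bar\ell(Y)}B_g\big(\bar x_0(Y)+a_0,\ \lambda\bar\theta_0(Y^0)+\bar\theta_0(Y)+\vartheta_0\big).
$$

The factor $r(\lambda)$ collects the constants, $e^{\lambda\bar\ell(Y^0)}$ and the Gaussian average of $\rho$. It does not depend on $Y$, because $\bar x_{-T}(Y)=P\mu_{-T}(Y)=0$. By Lemma 2.1, $|\log r(\lambda)|=O(\lambda)$.

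The same computation applies to $\mathcal M'$, where on the good event we also have $g'(x_0)=g^*(x_0)+O(e^{-\varepsilon\lambda^2})$. The function $g^*$ depends only on $\Pi x_0$, and $\Pi\bar x_0'=\Pi\bar x_0$. By (8), the quadratic term in the exponent has matrix

$$
(\sigma^2I+W'-W)-W'=\sigma^2I-W.
$$

Thus the same transform $B$ appears. By (7), formula (9) also holds with a factor $r'$ satisfying $|\log r'(\lambda)|=O(\lambda)$, and with

$$
F'_Y(\lambda)=e^{\bar\ell'(Y)}B_{g^*}\big(\bar x_0(Y)+a'_0,\ \lambda\bar\theta_0(Y^0)+\bar\theta_0(Y)+\vartheta'_0\big).
$$

*Step 4: an exact identity.* In the product $U(\lambda Y^0+Y)U(\lambda Y^0)$, expand one factor with each model, in both possible ways. Subtracting and dividing by $rr'$ yields

$$
F_Y(\lambda)F'_0(\lambda)-F'_Y(\lambda)F_0(\lambda)=O(e^{-\varepsilon\lambda^2}).
$$

Since $g$ and $g^*$ are bounded, each of these four functions is the Laplace transform of a compactly supported measure. The left side is therefore such a transform of a signed measure, and it vanishes identically by Lemma 3.3. Setting $\lambda=0$ gives a constant $\kappa>0$ such that

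$$
e^{\bar\ell(Y)}B_g\big(\bar x_0(Y)+a_0,\bar\theta_0(Y)+\vartheta_0\big)=\kappa\,e^{\bar\ell'(Y)}B_{g^*}\big(\bar x_0(Y)+a'_0,\bar\theta_0(Y)+\vartheta'_0\big) \tag{10}
$$

whenever $\mu_{-T}(Y)=0$.

*Step 5: proof of 1).* Take $Y=J(0,a,\vartheta)$. By linearity there are vectors $u,d$ with

$$
(\bar\ell'-\bar\ell)(Y)=a^\top u/\sigma^2+\vartheta^\top d.
$$

Multiply (10) by $e^{|a|^2/(2\sigma^2)}$. Each side becomes the Laplace transform, at $(a/\sigma^2,\vartheta)$, of a finite measure on $\mathbb R^n\times\mathbb R^{n+m}$. The two measures are the images of strictly positive densities on $\mathbb R^n$ under

$$
x\mapsto(x,\ g(x+a_0))\qquad\text{and}\qquad x\mapsto(x+u,\ g^*(x+a'_0)+d).
$$

The transforms are finite and equal everywhere, so the measures coincide. Hence

$$
g(x+u+a_0)=g^*(x+a'_0)+d\quad\text{a.e.} \tag{11}
$$

This proves 1).

*Step 6: proof of 2).* Now $\bar x'_k=\bar x_k$, and the hypothesis gives $\gamma_k=\gamma'_k+(0,\beta)$ for $k\ne0$. Thus $\bar\ell-\bar\ell'=\sum_{k\ne0}\beta^\top\xi_k$.

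Write $\det(zI-A)=\sum_{j=0}^n\chi_jz^j$. Choose $Y$ such that $\xi_{j+1}=\chi_j\beta$ for $0\le j\le n$ and all other blocks of $\xi$ are zero. The Cayley–Hamilton theorem gives $\mu_1=0$. Hence $\mu_{-T}$, $\bar x_0$ and $\bar\theta_0$ vanish at $Y$. Comparing (10) at $Y$ and at $0$ gives

$$
0=(\bar\ell-\bar\ell')(Y)=\det(I-A)\,|\beta|^2.
$$

Since $A$ is stable, $\beta=0$.

The two linear parts are equal, so now $\ell=\ell'$ and $h=h'$. In (11) this means $u=0$, $d=0$ and $a_0=a_0'$. Therefore $g=g'$ a.e. ∎

### 3.4 Identifiability

**Theorem 3.1.** Let $\mathcal M$ and $\mathcal M'$ satisfy Assumptions 2.2 and 2.3, with state dimensions at most $\bar n$. Suppose that at least one of them is non-resonant, or that their linear parts are equal. Then the following are equivalent.

1) The stationary laws of $6\bar n+1$ consecutive outputs coincide.

2) The stationary output processes have the same law.

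3) The state dimensions are equal and, after an affine change of coordinates in $\mathcal M'$,

$$
A'=A,\quad H'=H,\quad R'=R,\quad f'=f\ \text{a.e.},\quad b'=b\ \text{a.e.},\quad Q'=Q+D-ADA^\top
$$

for a symmetric matrix $D$ with $\operatorname{im}D\subset\mathcal N$.

**Proof.** Proposition 3.1 shows that 3) implies 2), and 2) clearly implies 1).

Assume 1). Statement 3) is symmetric in the two models, so in the non-resonant case we may take $\mathcal M'$ to be the non-resonant one. By Lemma 3.1 we may assume (6). If the linear parts are equal, (6) already holds with $D=0$. The Lyapunov equations give $Q'=Q+D-ADA^\top$.

By Proposition 3.2 1), $g$ is a.e. invariant under translations along $\ker\Pi=\operatorname{im}D$. Together with $HD=0$, this gives $\operatorname{im}D\subset\mathcal N$. By Proposition 3.1, replacing $Q$ with $Q'$ in $\mathcal M$ does not change its output law. It therefore remains to treat the case $D=0$.

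In that case, Proposition 3.2 1) gives $g(x+s)=g'(x)+(d_f,d_b)$ a.e. Translate the state of $\mathcal M'$ by $(I-A)^{-1}d_f$. By (4), the translated model satisfies $g(x+\tilde s)=g'(x)+(0,\beta)$ a.e. for some $\tilde s$ and $\beta$. Proposition 3.2 2) now gives $g=g'$ a.e. ∎

**Corollary 3.1.** Let $\mathcal M$ be localized, with $g$ not a.e. constant. Every model satisfying Assumptions 2.2 and 2.3 with the same output law is, up to null sets, an affine image of $\mathcal M$.

**Proof.** The model is non-resonant. A function with Gaussian decay that is invariant along a line vanishes a.e., so $\mathcal N=\{0\}$. ∎

For constant $g$, in contrast, $\mathcal N=\ker H$. Theorem 3.1 then returns the family of the linear theory, whose dimension is $q(q+1)/2$ with $q=\dim\ker H$.

**Corollary 3.2.** Let two models as in Theorem 3.1 share $(A,H)$ and the law of $6n+1$ consecutive outputs. Then $E\{x_0-x^\circ\mid y_{-L},\dots,y_0\}$ is the same in both models for every $L$. If $\mathcal N=\{0\}$, so is the conditional covariance.

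**Proof.** By observability, $SAS^{-1}=A$ and $HS^{-1}=H$ force $S=I$. The change of coordinates is thus a translation, which leaves $x_0-x^\circ$ unchanged. Apply Proposition 3.1. ∎

**Remark 3.1.** Given $(A,H)$, the centered optimal estimate of a non-resonant model is determined even when $Q$ is not. Its error covariance is determined exactly when $\mathcal N=\{0\}$, since otherwise a small nonzero $D$ is admissible in Proposition 3.1.

## 4 Distributed Filter

In this section the sensors know $A$, $H$, $\tau$ and the quantizer steps. They do not know $Q$, $R$, $f$, $b$, or any bound on them.

### 4.1 Filter design

For $L\ge1$, let $\mathbb M_L$ consist of the models with the given $(A,H)$ that meet the following bounds:

- $L^{-1}I\le Q\le LI$ and $L^{-1}I\le R\le LI$;
- the controllability matrix of $(A,APH^\top)$ has $n$th singular value at least $1/L$;
- $C$ has $L$ rows, possibly zero, and norm at most $L$;
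- $\varphi$ and $g_0$ are $L$-Lipschitz, $|\varphi|\le L$ and $|g_0(x)|\le Le^{-|x|^2/L}$.

These sets increase with $L$. By the Arzelà–Ascoli theorem they are compact, with uniform convergence for $\varphi$ and $g_0$. Fix an enumerated dense subset of each.

Let $p_L$ be the stationary density of $(y_{-L},\dots,y_0)$, and put $m_L=p_L\,E\{x_0-x^\circ\mid y_{-L},\dots,y_0\}$. Define

$$
d_L(\mathcal M,\mathcal M')=\int\big(|p_L-p'_L|+|m_L-m'_L|\big).
$$

Let $\Phi_{\mathcal M}$ be the stationary characteristic function of $(z_0,\dots,z_{6n})$, where $z_k$ stacks the $z_{k,i}$. The norm $\|\cdot\|$ is that of $L^2$ with standard Gaussian weight. The continuity needed below is proved in Appendix D.

**Lemma 4.1.** On each $\mathbb M_j$, the map $\mathcal M\mapsto\Phi_{\mathcal M}$ is continuous. For every $L$, so is the map $\mathcal M\mapsto(p_L,m_L)$ into $L^1$.

**Algorithm 1 (sensor $i$, time $k$).**

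*Communication.* Quantize $y_{k,i}$. Forward all quantizer outputs held that are at most $\tau$ steps old, with their sensor labels and ages.

*Calibration.* Let $\hat\Phi_k$ be the empirical characteristic function of the blocks $(z_j,\dots,z_{j+6n})$ within the time interval $[0,k/2]$. For $L\le\log k$, let $\mathcal C_{k,L}$ contain the listed models $\mathcal M'\in\mathbb M_L$ with

$$
\|\Phi_{\mathcal M'}-\hat\Phi_k\|<k^{-1/4}.
$$

Select the largest $L$ for which $\mathcal C_{k,L}$ is nonempty and has $d_L$-diameter at most $L^{-3}$. Let $\hat{\mathcal M}$ be its first element.

*Estimation.* Under the stationary law of $\hat{\mathcal M}$, compute the conditional mean of the centered state given the received data from times $k-L,\dots,k$. Output its projection $\hat x_{k,i}$ onto the ball of radius $L$. Output zero if the calibration data are not yet available or no $L$ qualifies.

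### 4.2 Asymptotic optimality and unbiasedness

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold, with $\varphi$ and $g_0$ Lipschitz. Suppose that the model is non-resonant and that $x_0\sim\pi$.

1) For every sensor $i$,

$$
\lim_{k\to\infty}E\,\big|\hat x_{k,i}-(x^*_{k,i}-x^\circ)\big|^2=0.
$$

2) Suppose also that $f$ takes values in $\operatorname{im}G$ for a known $G\in\mathbb R^{n\times n_f}$, and that the biases of a known set $\mathcal U$ of sensors have zero stationary mean. Let $H_{\mathcal U}$ be the corresponding rows of $H$, and assume

$$
\operatorname{rank}\begin{pmatrix}I-A&-G\\H_{\mathcal U}&0\end{pmatrix}=n+n_f. \tag{12}
$$

Then each sensor can compute $\hat x^\circ_k$ such that $E|\hat x_{k,i}+\hat x_k^\circ-x^*_{k,i}|^2\to0$. The corrected filter is asymptotically unbiased, and its excess mean square error over $x^*_{k,i}$ tends to zero.

**Proof.** First, consider the calibration. Geometric mixing gives $E\|\hat\Phi_k-\Phi_{\mathcal M}\|^2=O(1/k)$. Hence the event

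$$
\Omega_k=\{\|\hat\Phi_k-\Phi_{\mathcal M}\|<k^{-1/4}\}
$$

has probability $1-O(k^{-1/2})$.

Fix any $L_0$ with $\mathcal M\in\mathbb M_{L_0}$. On $\Omega_k$, the true model is a limit of elements of $\mathcal C_{k,L}$ whenever $L_0\le L\le\log k$.

The characteristic function of the quantization error is nonzero a.e. Thus $\Phi_{\mathcal M'}=\Phi_{\mathcal M}$ implies equal laws of $6n+1$ outputs. Theorem 3.1 and Corollary 3.2 then give $d_{L_0}(\mathcal M,\mathcal M')=0$. By compactness and Lemma 4.1,

$$
\sup\big\{d_{L_0}(\mathcal M,\mathcal M'):\ \mathcal M'\in\mathbb M_{L_0},\ \|\Phi_{\mathcal M'}-\Phi_{\mathcal M}\|\le2k^{-1/4}\big\}\to0.
$$

So $L_0$ qualifies on $\Omega_k$ for all large $k$. The selected pair therefore satisfies

$$
L\ge L_0,\qquad d_L(\hat{\mathcal M},\mathcal M)\le L^{-3}. \tag{13}
$$

Second, consider the estimation step. Let $I$ be the set of ages and sensor labels of the data held by sensor $i$, completed by all pairs of age above $\tau$. Only finitely many sets $I$ occur. For a function $\psi$ of the data in $I$ of age at most $L$, with $|\psi|\le L$, put

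$$
\mathcal R_{\mathcal M}(\psi)=E_{\mathcal M}\{|\psi|^2-2\psi^\top(x_0-x^\circ)\}.
$$

By (13), $|\mathcal R_{\mathcal M}(\psi)-\mathcal R_{\hat{\mathcal M}}(\psi)|\le2L^2d_L\le2/L$. The projected conditional mean minimizes $\mathcal R_{\hat{\mathcal M}}$. It therefore minimizes $\mathcal R_{\mathcal M}$ to within $4/L$.

Let $V_L(I)$ be the least value of $E|\psi-(x_0-x^\circ)|^2$ over such $\psi$. By martingale convergence, $V_L(I)$ decreases to the minimum mean square error $V_\infty(I)$ given all the data in $I$.

The calibration data and the current window are at least $k/2-\log k$ steps apart. By $\beta$-mixing, their joint law is within $O(e^{-\varepsilon k})$ of the product law. Since $|\hat x_{k,i}|\le\log k$, replacing one law by the other changes the mean square error by $o(1)$. The complement of $\Omega_k$ also contributes $o(1)$. Consequently

$$
E|\hat x_{k,i}-(x_k-x^\circ)|^2\le V_{L_0}(I)+4/L_0+o(1).
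$$

On the other hand, $E|x^*_{k,i}-x_k|^2\ge V_\infty(I)$, because $\mathcal Y_{k,i}$ contains only part of the data in $I$. By orthogonality,

$$
E|\hat x_{k,i}-(x^*_{k,i}-x^\circ)|^2\le\max_I\{V_{L_0}(I)-V_\infty(I)\}+4/L_0+o(1).
$$

Letting $k\to\infty$ and then $L_0\to\infty$ proves 1).

Finally, under the conditions of 2), stationarity gives

$$
(I-A)x^\circ=Gf^\circ\ \text{ for some vector }f^\circ,\qquad H_{\mathcal U}x^\circ=Ez_{k,\mathcal U}.
$$

By (12), $x^\circ=\Gamma Ez_{k,\mathcal U}$ for a known matrix $\Gamma$. Let $\hat x^\circ_k$ be $\Gamma$ times the average of $z_{j,\mathcal U}$ over $j\le k/2$. It converges to $x^\circ$ in mean square by the ergodic theorem, which proves 2). ∎

**Remark 4.1.** Condition (12) is the observability condition for the extended state in [1]. Here it serves only to fix the constant offset. By (4), some side information is necessary for that purpose. All sensors, including those in $\mathcal U$, may keep state-dependent biases that never decay.

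## 5 Examples

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. In the first two examples,

$$
A=\frac14\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad H=e_1^\top,\qquad Q=I,\qquad R=1.
$$

Here $P=(I-A^2)^{-1}$ commutes with $A$, and Assumption 2.2 holds.

**Example 5.1 (one scalar sensor).** If $g=0$, every sufficiently small $D=te_2e_2^\top$ gives the same output law. The bias $b(x)=\alpha\sin(|x|^2)e^{-|x|^2}$ removes this ambiguity for every $\alpha\ne0$, by Corollary 3.1.

The relay $f(x)=-e_2\operatorname{sign}(e_2^\top x)$ does the same. Indeed, $H(A^{-k}-A^k)Pe_2$ equals $4$, $-16$ and $529/4$ for $k=1,2,3$, and it is odd in $k$. So $e_2$ is not resonant, and $\mathcal N=\{0\}$.

**Example 5.2 (non-resonance cannot be omitted).** Let $b=0$ and $f(x)=e_2\,\mathrm{sat}(e_2^\top Ax)$. The feature $Ae_2$ satisfies (3) with $k=1$. Define $x'_k=Ax_{k-1}+e_1e_1^\top w_{k-1}$. Then $y_k=Hx'_k+v_k$ and

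$$
x'_{k+1}=Ax'_k+Ae_2\,\mathrm{sat}(e_2^\top x'_k)+w'_k,\qquad w'_k=Ae_2e_2^\top w_{k-1}+e_1e_1^\top w_k.
$$

The noise $w'_k$ is white, nondegenerate and independent of $x'_j$ for $j\le k$. Also $P'=P-e_2e_2^\top$, so Assumption 2.2 holds for the second model.

The two models have identical outputs. An affine change preserving $(A,H)$ is a translation, and no translation turns $f'$ into $f$. The resonance allows the nonlinearity to be postponed by one step.

**Example 5.3 (observability alone is not enough).** Let $n=m=1$, $A=0$, $H=Q=R=1$ and $f=0$. Compare $b=0$ with the bias that equals $-2x$ on $(-1,1)$ and zero elsewhere. By symmetry of the Gaussian law, both give independent $N(0,2)$ outputs. Only the controllability condition of Assumption 2.2 fails.

## 6 Conclusion

For stable, stochastically minimal systems with Gaussian noises and non-resonant saturating uncertainties, the law of a finite output window determines both the uncertain dynamics and the sensor biases, up to affine coordinates. The only further freedom is an explicit family of process noise covariances. For Lipschitz uncertainties with known $(A,H)$ and a stationary start, this yields a distributed filter that is asymptotically optimal up to a constant offset. Uncertainties with slower tails, a classification of the resonant cases, convergence rates and efficient algorithms are not settled here.

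## Appendix A. Proof of Lemma 2.1

Let $X-A^\top XA=I$ and $V(x)=1+x^\top Xx$. Since $f$ is bounded,

$$
E\{V(x_1)\mid x_0=x\}\le(1-\varepsilon)V(x)+O(1).
$$

The transition density $\phi_Q(x'-Ax-f(x))$ is positive and bounded below on bounded sets of pairs $(x,x')$. Thus the chain is irreducible and aperiodic, and bounded sets are small. For such a chain, the geometric ergodic theorem [15, Chapters 15–16] gives a unique invariant law with $\pi(V)<\infty$ and

$$
\sup_{|u|\le V}|E\{u(x_k)\mid x_0=x\}-\pi(u)|=O(V(x)e^{-\varepsilon k}).
$$

Integrating against $\pi$ gives geometric $\beta$-mixing.

In the two-sided stationary version, put $Z_k=\sum_{j\ge0}A^jw_{k-1-j}$. Then $x_0=Z_0+d$, where $d=\sum_{j\ge0}A^jf(x_{-1-j})$ is bounded. The pair $(Z_{-1},d)$ is independent of $w_{-1}$, so $\pi$ has density $E\phi_Q(x-AZ_{-1}-d)$.

Deleting $d$ changes the logarithm of the integrand by at most $M(1+|x-AZ_{-1}|)$, for a constant $M$. Hence $\rho(x)$ lies between the two values

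$$
E\{e^{\pm M(1+|w_{-1}|)}\mid Z_0=x\}.
$$

Given $Z_0=x$, the vector $w_{-1}$ is Gaussian with a fixed covariance and a mean linear in $x$. The bound on $\log\rho$ follows. ∎

## Appendix B. Proof of Proposition 3.1

We have $P'=P+D$. Let $\Pi$ be the orthogonal projection onto $\ker D$. Then $H=H\Pi$. After a change on a null set, which does not affect the laws, we also have $g'=g=g\circ\Pi$.

Start each model at time $-M<-L$ from its stationary nominal state $Z_{-M}$. Then

$$
x_k=Z_k+\sum_{j=-M}^{k-1}A^{k-1-j}f(\Pi x_j).
$$

By induction, $\Pi x_k$ and $x_k-Z_k$ are functions of $(\Pi Z_j)_{-M\le j\le k}$, and these functions are the same in both models. For $j\le k$,

$$
E\{Z_k(\Pi Z_j)^\top\}=A^{k-j}P\Pi=A^{k-j}P'\Pi.
$$

So the process $\Pi Z$ has the same law in both models. The regression of $Z_0$ on $(\Pi Z_j)_{-M\le j\le0}$ is also the same. Its residual is centered and independent of the outputs up to time $0$, and the two residual covariances differ by $D$.

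Thus, for every bounded $\psi=\psi(y_{-L},\dots,y_0)$, the quantities $E\psi$ and $E\{x_0\psi\}$ agree, while $E\{x_0x_0^\top\psi\}$ differs by $D\,E\psi$. Let $M\to\infty$ and use Lemma 2.1. ∎

## Appendix C. Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** By (5), with Jensen's inequality for the lower bound, $|\log(p/\phi_\Sigma)|=O(1+|Y|)$. Hence $p=p'$ forces $\Sigma=\Sigma'$.

The off-diagonal blocks of $\Sigma$ contain $HA^{j-1}(APH^\top)$ for $1\le j\le6\bar n$. Two controllable and observable triples of dimensions $n,n'$ are similar if their first $n+n'$ Markov parameters agree [16]. After this similarity, $A'=A$, $H'=H$ and $AP'H^\top=APH^\top$. Since $A$ is invertible, $HD=0$. The diagonal blocks $HPH^\top+R$ then give $R'=R$. ∎

**Proof of Lemma 3.2.** For a linear function $u$ of $\omega$, we have $\bar u=\sum_j\operatorname{Cov}_0(u,y_j)\xi_j$. Together with $P'H^\top=PH^\top$, this gives 1). In particular, the coefficient vector of $\xi_j$ in $c^\top\bar x'_k$ is

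$$
HA^{j-k}P'c\quad(j\ge k),\qquad HP(A^\top)^{k-j}c\quad(j\le k).
$$

The same formulas hold for $c^\top\bar x_k$ with $P$ in place of $P'$.

The pairs $(A,H)$ and $((A^\top)^{-1},HP)$ are observable, and their state matrices have disjoint spectra. By the Hautus test, their parallel connection is observable. Therefore

$$
HA^ja=HP(A^\top)^{-j}a'\ \text{ for }2n\text{ consecutive }j\quad\Longrightarrow\quad a=a'=0. \tag{14}
$$

For 2), suppose that $a_1^\top\mu_{-T}+a_2^\top\bar x_0+a_3^\top\mu_1+a_4^\top\xi_0\equiv0$. The coefficients with $j<0$ and (14) give $a_1=a_2=0$. Then $j=0$ gives $a_4=0$, and the coefficients with $j>0$ give $a_3=0$.

For 3), suppose that $c^\top\bar x'_k$ vanishes on $\mathcal S$. Then $c^\top\bar x'_k\equiv a^\top\bar x_0$ for some $a$. If $|k|\ge2n$, the coefficients with $j$ between $0$ and $k$ give $c=0$ by (14), a contradiction.

If $|k|<2n$, the $n$ largest indices give $A^{-k}P'c=Pa$, and the $n$ smallest give $(A^\top)^kc=a$. Hence

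$$
A^{-k}P'c=P(A^\top)^kc.
$$

Multiplying by $H$ and using $HP=HP'$ shows that $c$ is resonant for $\mathcal M'$. If $D=0$, the same equation reads $(P-A^kP(A^\top)^k)c=0$, which is impossible. Taking $\mathcal M'=\mathcal M$ proves the assertion about $\bar x_k$.

For 4), on $\mathcal S$ we have $c^\top\bar x'_0=c^\top D\mu_0=c^\top DA^\top\mu_1$. By 2), $\mu_1$ takes all values on $\mathcal S$, and $A$ is invertible. ∎

**Proof of Lemma 3.3.** For each $M>0$, the entire function $e^{M\lambda}F(\lambda)$ has exponential type. It is bounded on the positive real axis, and bounded by the total variation $|\nu|$ on the imaginary axis. The Phragmén–Lindelöf principle in the two quadrants shows that it is bounded in the right half-plane. The maximum principle for bounded functions then bounds it there by $|\nu|$. Letting $M\to\infty$ gives $F=0$ in the open half-plane, hence everywhere. ∎

## Appendix D. Proof of Lemma 4.1

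Take a convergent sequence in $\mathbb M_j$. The corresponding functions $g$ are continuous and converge locally uniformly. By the decomposition in Appendix A, the invariant laws have uniformly bounded fourth moments. Each of their weak limits is invariant for the limiting model, and so equals its invariant law. Hence the laws of $(x_{-L},\dots,x_0)$ converge weakly, and the means $x^\circ$ converge.

For $u(x)=1$, $u(x)=x-x^\circ$ and $u(x)=|x-x^\circ|$, the functions

$$
y\mapsto E\Big\{u(x_0)\prod_{k=-L}^0\phi_R\big(y_k-Hx_k-b(x_k)\big)\Big\}
$$

therefore converge pointwise, and their integrals converge. The first two are $p_L$ and $m_L$, and the third dominates $|m_L|$. Generalized dominated convergence gives convergence in $L^1$. The case $L=6n$ gives the continuity of $\Phi_{\mathcal M}$. ∎
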